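\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[No-regret learning in random utility models]{No-Regret Learning in Random Utility Models Via an Inequality for the Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the main theorem of Melo (2025), which bounds the regret of a decision-maker who learns through a random utility model. The proof rests on one deterministic inequality: moving all coordinates of a vector at once raises its maximum by at most half the sum of the effects of moving each coordinate alone, twice as far. The inequality replaces both the convex duality of the original proof and the analysis of substitution effects in the standard proof by smoothing. The constants are unchanged, and the shocks may be arbitrarily correlated.
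\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In a Random Utility Model (RUM), a decision-maker (DM) adds a random shock to the value of each alternative and picks the best one \citep{McFadden1981}. When the values are cumulative past payoffs, the model becomes a learning rule of the kind introduced by \citet{Hannan1957}. \citet{Melo2025} calls this rule the Social Surplus Algorithm (SSA). Theorem 1 of that paper bounds its regret by an explicit multiple of $\sqrt T$, provided that the Hessian of the expected maximum utility has bounded trace.

The difficulty in this theorem is that the trace describes what happens when payoffs move one at a time, whereas the environment moves them all together. The simplest earlier argument that we know, due to \citet{ALST2014} and stated for general RUMs by \citet{MNS2022}, closes this gap by examining the entries of the Hessian. It identifies the gradient with the choice probabilities, determines the signs of their cross derivatives, shows that the derivatives sum to zero, and converts these facts into a bound on a matrix norm. Melo's proof combines that argument with convex duality.

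We close the gap before any randomness is introduced. Lemma \ref{max} compares joint moves with single moves for the maximum of $N$ real numbers. After taking expectations, it says that a certain function of one variable has a minimum at zero, and the second-order condition for that minimum is the estimate we need. None of the four steps above is required, and neither is duality. The proof then ends with the usual telescoping sum, which we take from the earlier work.

Section \ref{s2} states the model, the inequality, and the theorem. Section \ref{s3} compares the proof with the literature, and Section \ref{s4} concludes. The whole proof of the theorem is in Appendices \ref{A1} and \ref{A2}.

\smallskip
\noindent\textbf{Notation.} We write $e_1,\dots,e_N$ for the standard basis of $\RR^N$, $\Delta_N$ for the probability simplex, and $m(z)=\max_j z_j$. The diagonal entries of the Hessian $\nabla^2\varphi$ are denoted by $\varphi_{ii}$.

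\section{Online decision problems and the Social Surplus Algorithm}\label{s2}

There are $N\ge2$ alternatives and $T$ periods. In period $t$ the DM chooses $x_t\in\Delta_N$, then sees a payoff vector $u_t\in\RR^N$ and earns $\langle u_t,x_t\rangle$. The payoffs may be chosen adversarially, subject to $\|u_t\|_\infty\le u_{\max}$ for a constant $u_{\max}>0$. Put $\theta_0=0$ and $\theta_t=\theta_{t-1}+u_t$.

\begin{definition}
The \emph{regret} after $T$ periods is
\[
R^T=m(\theta_T)-\sum_{t=1}^T\langle u_t,x_t\rangle .
\]
A rule is \emph{Hannan consistent} if it guarantees $R^T\le o(T)$.
\end{definition}

\subsection{The Social Surplus Algorithm}
Given a random vector $\epsilon$ in $\RR^N$ and a parameter $\eta>0$, the \emph{social surplus function} is
\[
\varphi(\theta)=\EE\, m(\theta+\eta\epsilon).
\]
It is convex, being an average of convex functions. The SSA plays
\[
x_t=\nabla\varphi(\theta_{t-1}),\qquad t=1,\dots,T.
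\]
This vector lies in $\Delta_N$ because $\varphi$ is nondecreasing and rises by $c$ when $c$ is added to every coordinate. We write $\kappa=\EE\, m(\epsilon)$, so that $\varphi(0)=\eta\kappa$.\footnote{The constant written $\varphi(\mathbf 0)$ in the bounds of \citet{Melo2025} is the surplus at unit scale, which is our $\kappa$.} The hypotheses are those of \citet{Melo2025}.

\begin{assumption}\label{shocks}
The law of $\epsilon$ does not depend on the period or on past payoffs. It has mean zero, a Lebesgue density, and full support.
\end{assumption}

\begin{assumption}\label{trace}
The function $\varphi$ is twice differentiable, and there is $L>0$ such that $2\Tr\nabla^2\varphi(\theta)\le L/\eta$ for all $\theta$.
\end{assumption}

Full support gives $\kappa=\EE[m(\epsilon)-\epsilon_1]>0$. Since $\varphi(\theta)=\eta\,\EE\, m(\theta/\eta+\epsilon)$, if Assumption \ref{trace} holds for one $\eta$, then it holds for every $\eta$ with the same $L$.

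\subsection{Regret analysis}
The following lemma involves no probability and no derivatives.

\begin{lemma}\label{max}
For all $z,v\in\RR^N$,
\begin{equation}\label{key}
m(z+v)-m(z)\le\frac12\sum_{i=1}^N\bigl[m(z+2v_ie_i)-m(z)\bigr].
\end{equation}
\end{lemma}

Convexity alone would give \eqref{key} with $N$ in place of $2$. The number $2$ suffices because a change of leader involves only two alternatives, the old leader and the new one. Setting $z=\theta+\eta\epsilon$ and taking expectations, we obtain
\begin{equation}\label{keyphi}
\varphi(\theta+v)-\varphi(\theta)\le\frac12\sum_{i=1}^N\bigl[\varphi(\theta+2v_ie_i)-\varphi(\theta)\bigr]
\qquad\text{for all }\theta,v\in\RR^N.
\end{equation}
Each term on the right moves a single payoff, and such moves are what the trace controls. This leads to the main result.

\begin{theorem}[{\citealp[Theorem 1]{Melo2025}}]\label{main}
Under Assumptions \ref{shocks} and \ref{trace}, the SSA has regret
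\begin{equation}\label{bound1}
R^T\le\eta\kappa+\frac{L}{2\eta}\,Tu_{\max}^2 .
\end{equation}
In particular, for $\eta=\sqrt{LTu_{\max}^2/(2\kappa)}$,
\begin{equation}\label{bound2}
R^T\le u_{\max}\sqrt{2\kappa LT}.
\end{equation}
\end{theorem}

Thus the SSA, tuned to the horizon, is Hannan consistent. The bounds hold for each payoff sequence, so they also cover an environment that reacts to the DM.

\subsection{The role of the assumptions}
This subsection is not needed for the proof of Theorem \ref{main}. From Assumption \ref{shocks}, the proof of \eqref{bound1} uses only that the law is fixed and has mean zero. Assumption \ref{trace} can also be relaxed: thanks to \eqref{keyphi}, we need not suppose that mixed derivatives exist.

\begin{proposition}\label{pure}
Theorem \ref{main} remains true if Assumption \ref{trace} is replaced by the following condition: $\varphi$ is differentiable, and at every point the derivatives $\varphi_{11},\dots,\varphi_{NN}$ exist and satisfy $2\sum_i\varphi_{ii}\le L/\eta$.
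\end{proposition}

\citet{Melo2025} writes the trace condition at the cumulative payoffs $\theta_t$, and applies it at arbitrary points in the proofs. We have stated it in the form in which it is used. Our proof of \eqref{bound1} needs it only at the points $\theta_{t-1}+su_t$ with $0\le s\le1$. Each of these is itself the cumulative payoff of a sequence bounded by $u_{\max}$, so it is enough to impose the condition at $\theta_t$ for all such sequences. Imposing it only along the realized sequence would make the theorem false.

\begin{example}
Let $N=T=2$, $\eta=u_{\max}=1$, $u_1=(1,-1)$, and $u_2=(-1,1)$. Take $\epsilon=(W,W+Y)$ with $Y=S+\sigma Z$, where $W,Z$ are standard normal, $S$ is uniform on $\{-1,1\}$, and the three are independent. Assumption \ref{shocks} holds for every $\sigma>0$. If $F$ is the distribution function of $Y$, then
\[
\nabla\varphi(a,b)=\bigl(F(a-b),\,1-F(a-b)\bigr),\qquad \Tr\nabla^2\varphi(a,b)=2F'(a-b).
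\]
The trace condition therefore holds at $\theta_0,\theta_1,\theta_2$ with $L=4\max\{F'(0),F'(2)\}$. As $\sigma\to0$, we have $L\to0$ and $\kappa=\EE\max\{Y,0\}\to1/2$. The right side of \eqref{bound1} tends to $1/2$, while the regret $2F(2)-1$ tends to $1$.
\end{example}

\section{Related literature}\label{s3}

Learning by perturbing cumulative payoffs originates with \citet{Hannan1957}. The analysis of \citet{KV2005} is short, but its stability step is tied to particular shock distributions. \citet{Hartline2026} gives a recent exposition of that approach.

The closest work is \citet{ALST2014}; see also \citet{ALT2016}. We owe to them the use of the expected maximum as a potential, together with the Taylor expansion and telescoping sum that end our proof. Their Section 4.1 treats Gaussian shocks, and derives the identity $\sum_{i,j}|H_{ij}|=2\Tr H$ for the Hessian $H$ from the signs of its entries and their zero sum. \citet[Lemmas 3 and 5 of the arXiv version]{MNS2022} give the corresponding norm estimate for general RUMs, and \citet{MM2023} combine the two papers to bound regret. \citet{Melo2025} uses the same identity, along with the convex conjugate of $\varphi$, a lemma on the sign of that conjugate, and the Fenchel--Young inequality.

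Removing duality from Melo's proof only recovers the argument of \citet{ALST2014}, and we claim no credit for that. Our contribution is to replace the remaining analysis of choice probabilities and Hessian entries by Lemma \ref{max}. We know of no earlier statement of the lemma. Its infinitesimal consequence, $H\preceq2\operatorname{diag}(H)$, is a familiar property of graph Laplacians \citep{Chung1997}. Bounding a joint move by a sum of one-coordinate terms is also a standard device in parallel coordinate descent \citep{RT2016}.

Among recent papers, \citet{Wei2026} and \citet{NTF2026} study perturbed leaders on general action sets, with adaptive and with correlated Gaussian perturbations respectively. Both proceed through estimates on the Hessian that exploit the form of the perturbation. \citet{BSF2026} characterize locally Lipschitz demand in RUMs without second derivatives, and use one-coordinate shifts to detect near ties. Their conditions concern switching probabilities rather than the trace.

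\section{Final Remarks}\label{s4}

A bound on the trace controls regret because of a property of the maximum of $N$ numbers. That property holds for each realization of the shocks and survives averaging. This explains why the correlation among the shocks plays no part in the proof, and enters the bound only through $\kappa$ and $L$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{max}}\label{A1}
Let $k$ index a largest coordinate of $z$, and $j$ a largest coordinate of $z+v$. Subtracting a constant from every coordinate of $z$, we may assume $z_k=0$. With $a_i=m(z+2v_ie_i)$, the claim reads $\sum_i a_i\ge2z_j+2v_j$. A maximum is at least each of its entries, so
\[
a_j\ge z_j+2v_j,\qquad a_k\ge z_j\ \text{ if }k\ne j,\qquad a_i\ge z_k=0\ \text{ for }i\notin\{j,k\}.
\]
Add these inequalities, noting that $z_j=0$ if $k=j$. \qed

\subsection{Proof of Theorem \ref{main}}\label{A2}
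Fix $\theta$ and $u$ with $\|u\|_\infty\le u_{\max}$. By \eqref{keyphi}, the function
\[
f(s)=\frac12\sum_{i=1}^N\bigl[\varphi(\theta+2su_ie_i)-\varphi(\theta)\bigr]-\bigl[\varphi(\theta+su)-\varphi(\theta)\bigr]
\]
is nonnegative on $\RR$, and $f(0)=0$. Hence $f''(0)\ge0$, which is the first inequality in
\[
\langle u,\nabla^2\varphi(\theta)u\rangle\le2\sum_{i=1}^Nu_i^2\,\varphi_{ii}(\theta)\le\frac L\eta\,u_{\max}^2 .
\]
The second follows from Assumption \ref{trace}, since $\varphi_{ii}\ge0$ by convexity. Taylor's theorem with Lagrange remainder, applied to $s\mapsto\varphi(\theta_{t-1}+su_t)$ on $[0,1]$, now gives
\begin{equation}\label{step}
\varphi(\theta_t)-\varphi(\theta_{t-1})\le\langle u_t,x_t\rangle+\frac L{2\eta}\,u_{\max}^2 .
\end{equation}
Because $\epsilon$ has mean zero, Jensen's inequality gives $m(\theta_T)\le\varphi(\theta_T)$. Summing \eqref{step} over $t$ and using $\varphi(0)=\eta\kappa$, we get
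\[
m(\theta_T)\le\eta\kappa+\sum_{t=1}^T\langle u_t,x_t\rangle+\frac L{2\eta}\,Tu_{\max}^2 ,
\]
which is \eqref{bound1}. For the stated $\eta$, both terms on the right of \eqref{bound1} equal $u_{\max}\sqrt{\kappa LT/2}$, which gives \eqref{bound2}. \qed

\subsection{Proof of Proposition \ref{pure}}
Only \eqref{step} needs a new justification. Fix $C>Lu_{\max}^2/\eta$ and put $q(s)=\varphi(\theta_{t-1}+su_t)-Cs^2/2$. Apply \eqref{keyphi} with $\theta=\theta_{t-1}+su_t$ and $v=hu_t$, and expand each term on its right side to second order in the single coordinate that moves. This gives
\[
q(s+h)-q(s)-hq'(s)\le\frac{h^2}2\Bigl(\frac L\eta\,u_{\max}^2-C\Bigr)+o(h^2)<0
\]
for all sufficiently small $h\ne0$. So $q$ minus an affine function never has a local minimum. It follows that $q$ lies above each of its chords, that is, $q$ is concave. Therefore $q(1)\le q(0)+q'(0)$, and letting $C$ decrease to $Lu_{\max}^2/\eta$ yields \eqref{step}. \qed

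\end{document}
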